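# Odd Cycle Systems of Size Two. Lower Bounds for Balanced Circulation and Matching Polytopes

Claude

*Autonomous unpublished manuscript*

This paper asks whether the balanced circulation polytope has a compact extended formulation when the network has at most two disjoint odd cycles, the least number for which odd-set constraints can be needed. The answer is negative, even for semidefinite formulations. Consider unit-capacity networks with $\nu$ node pairs, at most $\nu^2$ arc pairs (parallel arcs allowed), and no three disjoint odd cycles. For these, the worst-case size of a linear or semidefinite formulation is $2^{\nu^{1/2+o(1)}}$. The construction is then carried over to ordinary, not necessarily perfect, matchings. There are $n$-node graphs of maximum degree three without two disjoint odd cycles whose matching polytopes require semidefinite formulations of size $2^{\Omega(n^{1/3}/\log^5 n)}$. The stable set polytopes of such graphs are known to have linear formulations of quadratic size.

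**Keywords:** balanced network flows; matching polytopes; odd cycles; skew-cut inequalities; extended formulations; bounded subdeterminants

## 1. PRELIMINARIES

Fremuth-Paeger and Jungnickel [8, 9] attach two polytopes to a balanced flow network $N$ with integral capacity bounds: the polytope $\mathscr F(N)$ of fractional balanced circulations and its integer hull $\mathscr P(N)$. We write both with one variable for each complementary arc pair.

Select one node from each complementary pair $\{v,v'\}$. The node pairs and arc pairs form a **signed graph** $(V,E)$ with incidence matrix $\partial$. The arc pairs $\{uv,v'u'\}$, $\{uv',vu'\}$ and $\{u'v,v'u\}$ have the columns $1_u-1_v$, $1_u+1_v$ and $-1_u-1_v$, respectively. Edges of the last two kinds, loops included, are **twisted**.

A cycle is **odd** if it has an odd number of twisted edges. These cycles are the images of the odd cycles of $N$. Disjoint always means node-disjoint, and **unit capacities** means $lower\equiv0$, $cap\equiv1$. The polytope $\mathscr F(N)$ is given by

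$$\begin{array}{ll}(c1)& lower\le x\le cap,\\ (c2)& \partial x=0.\end{array}$$

Let $\delta(U)$ denote the set of edges with exactly one end in $U\subseteq V$. For integral solutions, $x(\delta(U))$ is even. This gives the **skew-cut inequalities**

$$(c3)\quad \sum_{e\in E_1}(cap(e)-x(e))+\sum_{e\in E_2}(x(e)-lower(e))\ge1$$

for all partitions $\delta(U)=E_1\uplus E_2$ with $cap(E_1)+lower(E_2)$ odd. By Theorem 33.2 in [9], a form of the Edmonds–Johnson theorem [7], the constraints (c1)–(c3) describe $\mathscr P(N)$. Only cuts with an odd cycle on each side are needed.

Every vertex of $\mathscr F(N)$ is **pseudobasic**: it is half-integral, and its fractional edges form a system of disjoint odd cycles [8]. The skew cuts serve to separate these cycles. If $N$ has no two disjoint odd cycles, then $\mathscr P(N)=\mathscr F(N)$. In the next case, only two cycles ever have to be separated. For example, the perfect matching problem on two triangles joined by an edge has one fractional vertex, and one cut removes it.

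*If $N$ has no three disjoint odd cycles, can the skew cuts be replaced by polynomially many constraints in additional variables?*

Let $xc(P)$ be the least number of inequalities defining a polyhedron which has $P$ as an affine image. Let $sxc(P)$ be the least $r$ such that $P$ is an affine image of an affine section of the cone of positive semidefinite (psd) $r\times r$ matrices. One has $sxc\le xc$, and neither number increases on passing to a face or an affine image.

For matchings in complete graphs, $xc$ is exponential by Rothvoss [20], and $sxc$ is exponential by a recent preprint of OpenAI [17]. These graphs have linearly many disjoint odd cycles.

If a graph has no two disjoint odd cycles, all subdeterminants of its incidence matrix lie in $\{0,\pm1,\pm2\}$ [13]. Conforti, Fiorini, Huynh and Weltge [6] showed that its stable set polytope then has $xc=O(n^2)$. Bimodular programs whose integer hulls have large $xc$ are known [4, 14], but they add a parity constraint to a totally unimodular system and are not ordinary matching problems. We know of no earlier superpolynomial bound, linear or semidefinite, for matchings or balanced circulations with a bounded number of disjoint odd cycles.

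Sections 2 and 3 construct the networks and graphs. Section 4 supplies an analytic tool, and Section 5 proves the lower bounds. Section 6 shows that the bound for networks is nearly optimal. Logarithms are to base two, and $\ln$ is the natural logarithm.

## 2. TWISTED GRIDS

Let $m\ge3$ and $K:=\lceil\sqrt m\rceil$. The **twisted grid** $\Gamma_m$ has the nodes $(i,j)$, $1\le i,j\le m$, where $i$ is the column and $j$ the row. Untwisted edges lead from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$, where these nodes exist. For every $j$, there is a twisted edge with column $1_{(m,j)}+1_{(1,m+1-j)}$. In Sections 2, 3 and 5, the symbols $V,E,\partial$ refer to $\Gamma_m$.

We draw $\Gamma_m$ in a Möbius band so that exactly the twisted edges cross the seam. A cycle which crosses the seam an odd number of times is noncontractible in the projective plane, and any two such curves meet. Hence no two odd cycles are disjoint, even if edges are replaced by parallel copies. This is the principle of the Escher walls of Lovász and Schrijver (see [19]).

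Introduce variables $x_{e,i}$ for $e\in E$, $1\le i\le K$, and $y_{v,i}$ for $v\in V$, $1\le i\le10K$. Let $\mathscr Q_m$ be the convex hull of the 0/1 solutions of

$$\sum_{e\in E}\partial_{v,e}\sum_{i=1}^K x_{e,i}+\sum_{i=1}^{10K}y_{v,i}=5K\qquad\text{for }v\in V.\tag{1}$$

**Lemma 2.1.** *There is a unit-capacity balanced network $N_m$ with $m^2+1$ node pairs, $O(m^{5/2})$ arc pairs and no three disjoint odd cycles such that $\mathscr Q_m$ is an affine image of $\mathscr P(N_m)$. Some $m+1$ node pairs meet all odd cycles.*

**Proof:** Substitute $1-y_{v,i}$ for $y_{v,i}$ whenever $i\le5K$. This makes (1) homogeneous. Add a node $o$, and regard $y_{v,i}$ as an untwisted edge between $v$ and $o$. By the sum of all equations, these edges contribute to row $o$ twice the sum of the twisted variables $x_{e,i}$. So $mK$ loops with column $-2\cdot1_o$ allow every 0/1 solution to be completed to a circulation.

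Odd cycles avoiding $o$ lie in $\Gamma_m$ with multiplied edges. They meet each other, and they meet the first column. □

We select some points of $\mathscr Q_m$. Put $\Omega:=\{0,\dots,K\}$. For an arbitrary $f\in\Omega^E$, the number $h_v(f):=5K-(\partial f)_v$ lies between $K$ and $9K$. Let $\xi(f)$ be the solution of (1) with $x_{e,i}=1$ exactly for $i\le f_e$, and $y_{v,i}=1$ exactly for $i\le h_v(f)$.

**Lemma 2.2. (Test Inequalities).** *For $a\in U\subseteq V$ and $f\in\Omega^E$, there is an inequality valid for $\mathscr Q_m$ whose slack at $\xi(g)$, for every $g\in\Omega^E$, is*

$$\sum_{e\in\delta(U)}|g_e-f_e|+\sum_{v\in U}\bigl|(\partial g-\partial f-1_a)_v\bigr|-1.\tag{2}$$

**Proof:** Consider the coordinates $x_{e,i}$ with $e\in\delta(U)$ and $y_{v,i}$ with $v\in U$. Adding the equations for $v\in U$ shows that their sum has the same parity in all integral solutions. Obtain $\xi^*$ from $\xi(f)$ by changing $y_{a,h_a(f)}$ to zero.

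On the coordinates considered, every 0/1 solution has Hamming distance at least one from $\xi^*$. This is a linear inequality, and (2) is its slack. □

In $N_m$, these are skew-cut inequalities. Observe that (2) does not depend on $g_e$ if both ends of $e$ lie outside $U$.

## 3. MATCHING POLYTOPES

To pass to ordinary matchings, we need a node replacement which preserves the embedding.

For $1\le b\le d$, the **trapezoid** $T(d,b)$ has the rows $i=d,d-1,\dots,d-b+1$. Row $i$ is a path $w_{i,1},u_{i,1},w_{i,2},\dots,u_{i,i-1},w_{i,i}$. Except in the last row, $u_{i,j}$ is also joined to $w_{i-1,j}$. The $w$'s are **white**, the $u$'s are **black**, and the white nodes of row $d$ are the **ports**.

This graph is planar and bipartite, with $O(d^2)$ nodes and maximum degree at most three. The ports lie on the outer face and have degree at most two.

**Lemma 3.1.** *For a set $X$ of ports, $T(d,b)-X$ has a perfect matching if and only if $|X|=b$.*

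**Proof:** There are $b$ more white than black nodes, which gives necessity. If $|X|=b$, deleting $X$ splits row $d$ into two possibly empty end paths of even order and $b-1$ inner paths of odd order with black ends. Match the first node of each inner path to the next row. The rest of row $d$ has a perfect matching. If $b>1$, we have used $b-1$ ports of $T(d-1,b-1)$, and induction applies. □

These graphs are familiar from lozenge tilings of dented trapezoids [5].

**Theorem 3.2.** *There is a simple projective-planar graph $G_m$ with $O(m^3)$ nodes, maximum degree three and no two disjoint cycles of odd length such that a face of its matching polytope projects onto $\mathscr Q_m$.*

**Proof:** Let row $v$ of $\partial$ have $n_v$ entries $-1$. Replace $v$ by a trapezoid $T_v$ with $b=5K+Kn_v$ and with one port for each variable in equation $v$ of (1). Connect the ports as follows, in the cyclic order given by the drawing.

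- For $y_{v,i}$, attach a pendant edge to the port.
- For $x_{e,i}$ with $e$ twisted, join the two ports by an edge.
- For $x_{e,i}$ where $e$ has the column $1_u-1_v$, join the two ports by a path of length two. Its edge at $T_u$ represents $x_{e,i}$.

Take the face on which all nodes are covered, except possibly the new ends of the pendant edges. On a path of length two, the edge at $T_v$ then has the value $1-x_{e,i}$. Equation $v$ of (1) says that exactly $5K+Kn_v$ ports of $T_v$ are matched outwards. By Lemma 3.1, the face projects onto $\mathscr Q_m$.

Colour the nodes outside the trapezoids black. Only the twisted edges have ends of equal colour. So a cycle has odd length if and only if it crosses the seam an odd number of times, and any two such cycles meet. The number of nodes is $O(m^2K^2)$. □

## 4. AVERAGING

We show that a psd matrix function comes close to a square of low degree when a sparse random set of its variables is averaged out.

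The use of low-degree squares against semidefinite formulations is due to Lee, Raghavendra and Steurer [16]. Kothari and Lin [15] obtained such squares from the usual noise operator on the cube, by a decomposition and a correction. Pelleriti and Pokutta [18] sharpened their result, and [17] has a related theorem for strongly contracting averages. Here we need the statement for one outcome of the random set at a time, and we give a full proof.

Let $\pi$ be a positive probability distribution on a finite set $\Omega$, and let $E$ be any finite set. Functions are defined on $\Omega^E$ with the product measure, and $\preceq$ is the pointwise psd order. We write $\langle A\rangle_W$ for the average of $A$ over the coordinates in $W\subseteq E$.

Fix a real orthonormal basis of $L^2(\pi)$ containing the constant $1$, and expand functions in the product basis $(\chi_\alpha)$. The **support** of a term is the set of coordinates with a nonconstant factor, and its **degree** is the size of the support. Let $L^{>d}$ be the sum of the terms of $L$ of degree above $d$.

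For matrix functions, $\|L\|^2$ is the mean of $\operatorname{tr}L^TL$, and $\|A\|_1$ is the mean trace norm. We have $\|L^TH\|_1\le\|L\|\|H\|$ and $\|\langle A\rangle_W\|_1\le\|A\|_1$. If $\tilde L$ consists of some of the terms of $L$, then

$$\|L^TL-\tilde L^T\tilde L\|_1\le2\|L\|\,\|L-\tilde L\|.\tag{3}$$

Expanding only in the coordinates of $W$ gives $L=\sum_\beta L_\beta\chi_\beta$, where the $L_\beta$ are functions of the other coordinates, and

$$\langle L^TL\rangle_W=\sum_\beta L_\beta^TL_\beta.\tag{4}$$

For a psd function $S$, put

$$tail_d(S):=\min\{\|L^{>d}\|^2:\ L^TL=S\},$$

where $L$ may have any number of rows. The minimum exists because the domain is finite, so boundedly many rows suffice. Stacking matrices shows that $tail_d$ is subadditive and, by (4), that $tail_d(\langle S\rangle_W)\le tail_d(S)$. It is also positively homogeneous.

For a positive definite $r\times r$ matrix $X$, let $b(X)$ be the linear map from $\mathbb R^r$ to $L^2((0,\infty),\mathbb R^r)$ with components $X(X+tI)^{-1}$, $t>0$. Integration gives $b(X)^Tb(X)=X$. Only finitely many $X$ will occur, so the $b(X)$ can be treated as ordinary matrices.

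**Lemma 4.1.** *Let $X$ be a random positive definite matrix with finitely many values and mean $\bar X$. Then*

$$\mathbb E\,(b(X)-\mathbb Eb(X))^T(b(X)-\mathbb Eb(X))\preceq\mathbb E\,X\ln X-\bar X\ln\bar X.$$

**Proof:** Put $\Delta_t:=(X+tI)^{-1}-(\bar X+tI)^{-1}$. Since

$$x\ln x=\int_0^\infty\Bigl(\frac{x}{1+t}-1+\frac{t}{x+t}\Bigr)dt,$$

the right side of the claim is $\int_0^\infty t\,\mathbb E\Delta_t\,dt$. Multiplying out shows that $\mathbb E\Delta_t=\mathbb E\,\Delta_t(X+tI)\Delta_t\succeq t\,\mathbb E\Delta_t^2$. Thus the right side dominates

$$\mathbb E\int_0^\infty t^2\Delta_t^2\,dt=\mathbb E\,(b(X)-b(\bar X))^T(b(X)-b(\bar X)).$$

Replacing $b(\bar X)$ by $\mathbb Eb(X)$ can only decrease this matrix. □

Call a random subset of $E$ **$p$-sparse** if it contains the elements independently, each with probability at most $p$. Below, $0<p\le1$ and $s$ is a positive integer.

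**Lemma 4.2. (Decomposition).** *Let $A$ be an $r\times r$ matrix function with $2^{-s}I\preceq A\preceq I$. There is a random triple $(W,S,R)$ with $W$ $p$-sparse such that, for all $d$,*

$$\langle A\rangle_W=S+R,\qquad0\preceq R\preceq\tfrac12S,\qquad\mathbb E\,tail_d(S)\le r\,2^{12s-pd/4}.$$

**Proof:** Put $M:=12s$. Let $W_1,\dots,W_M$ be independent sets, each containing the elements independently with probability $p/M$, and let $W$ be their union. For $J\subseteq\{1,\dots,M\}$, let $A_J$ be the average of $A$ over $\bigcup_{i\in J}W_i$. Put

$$B_J:=b(A_J),\qquad \Phi_J:=\langle A_J\ln A_J\rangle_W.$$

For $i\notin J$, apply Lemma 4.1 to the coordinates in $W_i$, and then average over $W$. By (4), we obtain

$$\sum_{\beta:\ \operatorname{supp}\beta\,\cap\,W_i\ne\emptyset}B_{J,\beta}^TB_{J,\beta}\preceq\Phi_J-\Phi_{J\cup\{i\}}.\tag{5}$$

Along any ordering of $\{1,\dots,M\}$, the right sides are psd and add up to

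$$\langle A\ln A\rangle_W-\langle A\rangle_W\ln\langle A\rangle_W\preceq s\langle A\rangle_W.$$

Keep $W_1,\dots,W_M$ fixed. Choose a uniform ordering and a uniform $j\in\{0,\dots,M/2-1\}$. Let $J$ consist of the first $j$ indices, and let $i$ be the next one. The mean of the left side of (5) is then at most $\langle A\rangle_W/6$. Given $J$, the index $i$ is uniform outside $J$.

Call a term of $B_J$ **heavy** if its support meets $W_i$ for at least half of the indices $i\notin J$. This depends only on the part of the support inside $W$. Write $B_J=L_J+H_J$, where $H_J$ collects the heavy terms. Let $S$ and $R$ be the means over $J$ of $\langle L_J^TL_J\rangle_W$ and $\langle H_J^TH_J\rangle_W$.

By (4), we have $S+R=\langle A\rangle_W$. Given $J$, each heavy term is counted in (5) with probability at least $1/2$. Hence $R\preceq\langle A\rangle_W/3$, and so $R\preceq S/2$.

Finally, $B_J$ is independent of the sets $W_i$, $i\notin J$. A term which is not heavy misses at least $M/4$ of these sets. For a term of degree above $d$, this has probability at most $2^M(1-p/M)^{dM/4}\le2^{M-pd/4}$. Since $\|B_J\|^2\le r$, the tail bound follows. □

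**Lemma 4.3. (Correction).** *Let $S,R$ be psd functions with $R\preceq\lambda S$, $0\le\lambda\le1$, and $\|S+R\|_1\le\mu$. Let $W$ be a random set, and let $d,d',\theta,\varepsilon$ be numbers such that, for all $T\subseteq E$,*

$$\Pr(|T\cap W|>\theta)\le\varepsilon\ \text{ if }|T|\le d,\qquad\Pr(|T\cap W|\le\theta)\le\varepsilon\ \text{ if }|T|>d'.$$

*Then there are psd functions $S',R'$, depending on $W$, with $R'\preceq\lambda^2S'$, $\|S'+R'\|_1\le3\mu$ and*

$$\begin{aligned}\mathbb E\,tail_{d'}(S')&\le tail_d(S)+2\varepsilon\mu,\\ \mathbb E\,\|\langle S+R\rangle_W-S'-R'\|_1&\le2\sqrt{\mu\,(tail_d(S)+\varepsilon\mu)}.\end{aligned}$$

**Proof:** Let $L$ attain $tail_d(S)$. With the pointwise pseudoinverse $L^+$, put $Y:=(L^+)^TRL^+$. Then $R=L^TYL$ and $0\preceq Y\preceq\lambda I$. For $B:=(I+Y)^{1/2}L$ and $H:=B-L$, we get

$$B^TB=S+R,\qquad H^TH\preceq\tfrac14\lambda^2S.$$

In particular, $\|B\|^2,\|L\|^2,\|H\|^2\le\mu$. Let the subscript $1$ select the terms whose support has more than $\theta$ elements in $W$, and let the subscript $0$ select the others. Put

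$$S':=\langle B_0^TB_0+L_1^TL_1\rangle_W,\qquad R':=\langle H_1^TH_1\rangle_W.$$

Then $\|S'+R'\|_1\le3\mu$. By (4),

$$\langle S+R\rangle_W=S'+R'+\langle L_1^TH_1+H_1^TL_1\rangle_W\preceq2(S'+R').\tag{6}$$

Again by (4), we have $R'\preceq\langle H^TH\rangle_W\preceq\frac12\lambda^2(S'+R')$. Hence $R'\preceq\lambda^2S'$.

The assumptions on $W$ give $\mathbb E\|L_1\|^2\le tail_d(S)+\varepsilon\mu$ and $\mathbb E\|B_0^{>d'}\|^2\le\varepsilon\mu$. Their sum bounds $\mathbb E\,tail_{d'}(S')$. The cross term in (6) has norm at most $2\sqrt\mu\,\|L_1\|$, which gives the last claim. □

**Theorem 4.4.** *There are absolute constants $s_0$ and $C$ with the following property. Let $s\ge s_0$, and let $A$ be an $r\times r$ matrix function with $0\preceq A\preceq I$. Then there is a random pair $(W,L)$ such that $W$ is $p$-sparse, $L$ has degree at most $Cp^{-1}s\log^3s$, and*

$$\mathbb E\,\|\langle A\rangle_W-L^TL\|_1\le2r\,2^{-s}.$$

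**Proof:** Replace $A$ by $(1-2^{-s})A+2^{-s}I$, at an error of at most $r2^{-s}$. Put

$$q:=\lceil\log s\rceil+1,\quad\eta:=\frac p{2q},\quad a:=\Bigl\lceil\frac{96sq^2}p\Bigr\rceil,\quad d_j:=2(q+j)a,\quad\varepsilon:=2^{-4s}.$$

Lemma 4.2, applied with $p/2$, gives $S_0,R_0$ with $\mathbb E\,tail_{d_0}(S_0)\le\varepsilon r$.

For $j=0,\dots,q-1$, apply Lemma 4.3 to $S_j,R_j$ to obtain $S_{j+1},R_{j+1}$. Use a fresh set which contains the elements independently with probability $\eta$, and take

$$d=d_j,\qquad d'=d_{j+1},\qquad\theta=\eta(d_j+a),\qquad\mu=3^jr.$$

Since $d_q=4qa$, the Chernoff bounds show that both required probabilities are at most $\exp(-\eta a/(12q))\le\varepsilon$. The union $W$ of all sets used is $p$-sparse.

By induction, $R_j\preceq2^{-2^j}S_j$ and $\mathbb E\,tail_{d_j}(S_j)\le3^j\varepsilon r$. By Jensen's inequality, step $j$ has expected error at most $2\sqrt2\cdot3^jr\sqrt\varepsilon$, and later averaging does not enlarge it. These errors add up to at most $2\cdot3^qr\sqrt\varepsilon$. Dropping $R_q$ costs at most $3^qr\sqrt\varepsilon$.

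Let $L$ be an optimal factor of $S_q$, truncated at degree $d_q=O(p^{-1}s\log^3s)$. By (3), the truncation costs at most $2\cdot3^qr\sqrt\varepsilon$ in expectation. The total error is at most $r2^{-s}+5\cdot3^qr2^{-2s}$, and $3^q$ is polynomial in $s$. □

## 5. LOWER BOUNDS

Let $U$ omit the ends of a sparse random edge set $W$. The test inequalities for $U$ do not see the edges of $W$, so Theorem 4.4 will make their slacks nearly sums of low-degree squares. On the other hand, $U$ still has room for flows which simulate an inconsistent parity system.

There is a constant $\gamma>0$ such that, for every large even $k$, some cubic graph $\Lambda$ on $\{1,\dots,k\}$ satisfies $|\delta_\Lambda(X)|\ge\gamma|X|$ whenever $|X|\le k/2$ [2]. Fix such a graph. For $z\in\{0,1\}^{E(\Lambda)}$, let $par_u(z)\in\{0,1\}$ be the parity of $z(\delta_\Lambda(u))$, and put

$$viol(z):=1-par_1(z)+\sum_{u=2}^kpar_u(z).$$

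**Lemma 5.1. (Parity Functional).** *There is a linear functional $\Psi$ on the real functions of $z$ such that*

- *$\Psi(viol-1)=-1$,*
- *$|\Psi(F)|\le\sum_z|F(z)|$ for all $F$,*
- *$\Psi(F^2)\ge0$ for all polynomials $F$ of degree at most $\gamma k/16$.*

**Proof:** Write $\omega_T(z):=(-1)^{z(T)}$. If $T=\delta_\Lambda(X)$ with $|X|\le k/4$, then $X$ is unique, and we put $\Psi(\omega_T):=(-1)^{|X\cap\{1\}|}$. Otherwise, put $\Psi(\omega_T):=0$. Then $\Psi(1)=1$ and $\Psi(viol)=0$. Moreover, $|\Psi(F)|$ is at most the sum of the absolute Fourier coefficients of $F$, and hence at most $\sum_z|F(z)|$.

Call two edge sets of size at most $\gamma k/16$ related if their symmetric difference is $\delta_\Lambda(X)$ with $|X|\le k/4$. Expansion forces $|X|\le k/8$. So the relation is transitive, and the signs multiply. The matrix $(\Psi(\omega_T\omega_{T'}))$ on these sets is therefore block diagonal with psd blocks of rank one. □

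This functional is due to Grigoriev [12]. The number of parity violations minus one was used for extended formulations in [10] and, with a shift, in [17].

Let $m=\ell kw$ with positive integers $\ell,w$, and divide $\Gamma_m$ into $kw\times kw$ square **cells** of side $\ell$.

**Lemma 5.2. (Routing).** *Let $U\subseteq V$ omit fewer than $\ell/2$ nodes of every cell. There is a random choice of distinct nodes $a_1,\dots,a_k\in U$ and of a map $\varphi:\{0,1\}^{E(\Lambda)}\to\mathbb Z^E$ with the following properties, where $c_0$ is an absolute constant.*

*(a) $\partial\varphi(z)=\sum_upar_u(z)1_{a_u}$ for all $z$.*

*(b) All $\varphi(z)$ are supported on a common set of at most $c_0km$ edges with both ends in $U$, and $|\varphi(z)_e|\le c_0$.*

*(c) If $T\subseteq E$, $|T|\le D$ and $0<50D\le wd$, then the restriction of $\varphi(z)$ to $T$ depends on more than $d$ coordinates of $z$ with probability at most $(50D/(wd))^{d/3}$.*

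**Proof:** Call a row or column of a cell **clear** if it lies in $U$. More than half of the rows and more than half of the columns are clear. So any two nodes on clear lines of a cell are joined, along clear lines, by a path of length below $3\ell$. Two cells with a common side, possibly on the seam, have clear lines which continue each other.

Choose $\rho_u\in\{(u-1)w+1,\dots,uw\}$ uniformly and independently for $u=1,\dots,k$. Let $a_u$ lie on a clear line of the cell $(\rho_u,\rho_u)$. Let $Z_u$ consist of the cell rows $\rho_u$ and $kw+1-\rho_u$ and the cell column $\rho_u$.

For every edge $uv$ of $\Lambda$, oriented arbitrarily, and also for every pair with $u=v$, we route a walk from $a_u$ to $a_v$. It follows the cell row $\rho_u$ to the right and crosses the seam. It then follows the cell row $kw+1-\rho_u$ to the cell column $\rho_v$, and this column to $a_v$. Using clear lines, the walk stays in $U$ and in $Z_u\cup Z_v$. It has length $O(m)$ and uses each edge $O(1)$ times.

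Put the value one on its twisted edge, and send one unit along the walk from $a_u$ and from $a_v$ to the respective ends of that edge. Edges traversed backwards count negatively. The resulting vector $P_{uv}$ has $\partial P_{uv}=1_{a_u}+1_{a_v}$. Define

$$\varphi(z):=\sum_{uv\in E(\Lambda)}z_{uv}P_{uv}-\sum_{u=1}^k\Bigl\lfloor\frac{z(\delta_\Lambda(u))}2\Bigr\rfloor P_{uu}.$$

This gives (a). A cell lies in at most three sets $Z_u$, and each $u$ belongs to four walks. This gives (b).

Say that $u$ is **hit** if an edge of $T$ has an end in $Z_u$. The restriction of $\varphi(z)$ to $T$ depends only on the coordinates in $\delta_\Lambda(u)$ with $u$ hit. The hits are independent. Since $T$ touches at most $2D$ cells, their probabilities add up to at most $6D/w$. For $j:=\lfloor d/3\rfloor+1$, the probability of at least $j$ hits is at most $(6D/w)^j/j!\le(50D/(wd))^{d/3}$. □

Lowering the degree by a random placement of the small system follows [16].

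We now specify $\pi$. Put $t_j:=\min(j+1,K+1-j)$ for $j\in\Omega=\{0,\dots,K\}$, and $t_j:=0$ for all other integers. Let $\pi(j)$ be proportional to $t_j^2$. The product measure is also denoted by $\pi$.

**Lemma 5.3. (Shifting).** *There is an absolute constant $c_1>0$ such that the following holds for large $m$. If $\varphi$ satisfies (b), and $\mathscr B\subseteq\Omega^E$ has $\pi(\mathscr B)\le2^{-c_1k}$, then some $f\in\Omega^E$ has $f+\varphi(z)\in\Omega^E\setminus\mathscr B$ for all $z$.*

**Proof:** Draw $f$ from $\pi$. We have $\sum_jt_j^2=\Theta(K^3)$ and $K^2\ge m$. Hence $c_0\le f_e\le K-c_0$ holds on the whole common support with probability at least

$$(1-O(K^{-3}))^{c_0km}\ge2^{-O(k)}.$$

In that event, all vectors $f+\varphi(z)$ lie in $\Omega^E$.

For $|a|\le c_0$ and $j\in\Omega$, we have $|t_{j-a}^2-t_j^2|=O(t_j)$. Therefore

$$\sum_{j\in\Omega}\frac{\pi(j-a)^2}{\pi(j)}\le1+\sum_{j\in\Omega}\frac{(\pi(j-a)-\pi(j))^2}{\pi(j)}=1+O(K^{-2}).$$

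For $a=0$, the left side is one. By Cauchy–Schwarz, every $z$ satisfies

$$\Pr(f+\varphi(z)\in\mathscr B)^2\le\pi(\mathscr B)\sum_{g\in\Omega^E}\frac{\pi(g-\varphi(z))^2}{\pi(g)}\le\pi(\mathscr B)(1+O(K^{-2}))^{c_0km}\le2^{O(k)-c_1k}.$$

All implied constants are absolute. For large $c_1$, a union bound over the $2^{3k/2}$ vectors $z$ completes the proof. □

We use the factorization theorem of [11] in the following form (see also Theorem 2.4 in [18]). Given finitely many valid inequalities and finitely many points of a polytope $P$, there are psd matrices $X_i,A_j$ of order at most $sxc(P)+1$ such that the slack of point $j$ in inequality $i$ is $\operatorname{tr}X_iA_j$.

**Theorem 5.4.** *For every sufficiently large even $k$, there is an $m$ with $k\le m=O(k\log^5k)$ and $sxc(\mathscr Q_m)\ge2^k$.*

**Proof:** Choose, in this order,

$$s:=2\lceil c_1+5\rceil k,\qquad\ell:=4\lceil3\log k\rceil,\qquad p:=\frac1{100\ell},\qquad D:=Cp^{-1}s\log^3s,$$

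$$d:=\frac{\gamma k}{16},\qquad w:=\Bigl\lceil\frac{50\cdot2^{6s/d}D}d\Bigr\rceil,\qquad m:=\ell kw.$$

Since $s/d$ is constant, $kw=O(k\log^4k)$ and $m=O(k\log^5k)$. The number $n_0$ of variables of $\mathscr Q_m$ is polynomial in $k$ and bounds all slacks (2).

Suppose that $sxc(\mathscr Q_m)<2^k$. Then the slacks (2) can be written as $\operatorname{tr}XA(g)$ with psd matrices of order $r\le2^k$, where $X$ depends only on $(U,a,f)$.

We rescale the factors (compare [3]). Restrict them to the span of the ranges of the $A(g)$. By a congruence, we may assume that $I$ maximizes the determinant on the convex hull of the $A(g)$. Differentiating towards $A(g)$ gives $\operatorname{tr}A(g)\le r$. Also, $\operatorname{tr}X$ is a convex combination of slacks. After moving a factor $r$ from $A$ to $X$, we have

$$0\preceq A(g)\preceq I,\qquad0\preceq X\preceq rn_0I.$$

Apply Theorem 4.4 to $A$. At most $4\ell^2$ edges touch a given cell. The probability that at least $\ell/4$ of them lie in $W$ is at most

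$$(4\ell^2p)^{\ell/4}/(\ell/4)!\le2^{-\ell/4}\le k^{-3}.$$

There are $O(k^2\log^8k)$ cells. So, by a union bound and Markov's inequality, we can fix $(W,L)$ such that fewer than $\ell/4$ edges of $W$ touch each cell and

$$\|\langle A\rangle_W-L^TL\|_1\le4r2^{-s}.$$

In particular, $\|L\|^2\le2r$.

Let $U$ consist of the nodes which are not ends of edges in $W$, and apply Lemma 5.2. Obtain $\tilde L$ from $L$ by deleting every term on whose support $\varphi(z)$ depends on more than $d$ coordinates of $z$. Each term is deleted with probability at most $2^{-2s}$. Fix a routing with $\|L-\tilde L\|^2\le2r2^{-2s}$. By (3),

$$\|\langle A\rangle_W-\tilde L^T\tilde L\|_1\le8r2^{-s}.$$

Let $\mathscr B$ be the set of points where this difference has trace norm above $2^{-s/2}$. Then $\pi(\mathscr B)\le8r2^{-s/2}\le2^{-c_1k}$. Choose $f$ by Lemma 5.3, and let $X$ be the factor for $(U,a_1,f)$.

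By (a) and (b), the slack (2) at $g=f+\varphi(z)$ equals $viol(z)-1$. It does not change if $g$ is altered on $W$. Hence

$$viol(z)-1=\operatorname{tr}\bigl(X\,\langle A\rangle_W(f+\varphi(z))\bigr).$$

Let $F(z)$ be the sum of the squares of the entries of $\tilde L(f+\varphi(z))X^{1/2}$. These entries are polynomials of degree at most $d$ in $z$, so $\Psi(F)\ge0$. Since $f+\varphi(z)\notin\mathscr B$, we also have $|F(z)-viol(z)+1|\le rn_02^{-s/2}$. Lemma 5.1 now gives

$$1\le\Psi(F-viol+1)\le2^{3k/2}\,rn_0\,2^{-s/2}\le n_02^{-5k/2},$$

which is false for large $k$. □

**Corollary 5.5.** *For infinitely many $m$, the unit-capacity network $N_m$, whose pseudobasic circulations have at most two odd cycles each, satisfies*

$$sxc(\mathscr P(N_m))\ge2^{\Omega(m/\log^5m)}.$$

**Proof:** Combine Lemma 2.1 with Theorem 5.4. □

**Corollary 5.6.** *For every large $n$, there is a projective-planar graph with $n$ nodes, maximum degree three and no two disjoint odd cycles whose matching polytope $P$ satisfies*

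$$xc(P)\ge sxc(P)\ge2^{\Omega(n^{1/3}/\log^5n)}.$$

**Proof:** Choose an even $k=\Theta(n^{1/3}/\log^5n)$ such that the graph $G_m$ given by Theorems 5.4 and 3.2 has at most $n$ nodes. Add isolated nodes. □

It is essential here that nodes may stay uncovered. In a graph of even order, a vertex of the fractional perfect matching polytope has an even number of odd cycles. Without two disjoint odd cycles, this polytope is therefore integral.

## 6. TRANSVERSALS

A **transversal** is a set of node pairs which meets every odd cycle. A transversal of bounded size does give a compact formulation, provided that the capacities are polynomially bounded.

**Theorem 6.1.** *Let $N$ have the signed graph $(V,E)$ and a transversal $Z$ of size $\tau$. Put $\kappa:=\sum_{e\in E}(cap(e)-lower(e))$. Then*

$$xc(\mathscr P(N))\le2^\tau(\kappa+1)(2|E|+1).$$

**Proof:** No odd cycle avoids $Z$. So, after changing the signs of some rows, every column of $\partial$ has outside $Z$ at most one entry $+1$, at most one entry $-1$, and no other nonzero entry.

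For $S\subseteq Z$, define a row $a_S$ which vanishes outside $\delta(S)$. If $e\in\delta(S)$ has an end $v\notin Z$, put $a_S(e):=-\partial_{v,e}$. For the other edges of $\delta(S)$, put $a_S(e):=1$. Together with the rows outside $Z$, this still gives at most one $+1$ and one $-1$ in each column. By total unimodularity, the polytopes

$$P_{S,j}:=\{x:\ lower\le x\le cap,\ (\partial x)_v=0\text{ for }v\notin Z,\ a_Sx=2j\}$$

are integral for $j\in\mathbb Z$. At most $\kappa+1$ of them are nonempty for each $S$. The disjunctive formulation of Balas [1] describes the convex hull $P_S$ of their union with $2|E|+1$ inequalities for each nonempty member.

For integral $x$, we have $a_Sx\equiv x(\delta(S))\pmod2$. Hence $\mathscr P(N)\subseteq P_S$. Conversely, let $x$ be an integral point of $P_{S,j}$, and let $U\cap Z=S$. Then

$$x(\delta(U))\equiv x(\delta(S))+x(\delta(U\setminus S))\equiv0\pmod2.$$

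So $P_S$ satisfies (c3) for all such $U$. It follows that $\mathscr P(N)$ is the intersection of the $2^\tau$ polytopes $P_S$ with the subspace $\partial x=0$. □

The network $N_m$ has a transversal of size $m+1$. By Corollary 5.5, the factor $2^\tau$ cannot be replaced by $2^{o(\tau/\log^5\tau)}$, even for semidefinite formulations and networks without three disjoint odd cycles.

**Lemma 6.2.** *A network with $\nu\ge2$ node pairs and no three disjoint odd cycles has a transversal of size $O(\sqrt{\nu\log\nu})$.*

**Proof:** We use the standard ball-growing argument. Put $g:=\lceil\sqrt{\nu\log\nu}\rceil$. From the signed graph, delete a maximal family of disjoint odd cycles of length at most $2g+1$. This removes at most $4g+2$ nodes. In any remaining subgraph, a ball of radius at most $g$ spans no odd cycle, because the fundamental cycles of a breadth-first tree have length at most $2g+1$.

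Among the balls $B_0\subseteq\dots\subseteq B_g$ around a node, some $i<g$ has $|B_{i+1}|\le\nu^{1/g}|B_i|$. Delete $B_{i+1}\setminus B_i$, set $B_i$ aside, and repeat with the rest. This deletes at most $(\nu^{1/g}-1)\nu=O(g)$ further nodes and leaves no odd cycle. □

**Theorem 6.3.** *Consider the unit-capacity balanced networks with $\nu$ node pairs, at most $\nu^2$ arc pairs (parallel arcs allowed), and no three disjoint odd cycles. The largest value of $xc(\mathscr P(N))$ and the largest value of $sxc(\mathscr P(N))$ both lie between*

$$2^{\Omega(\sqrt\nu/\log^5\nu)}\qquad\text{and}\qquad2^{O(\sqrt{\nu\log\nu})}.$$

**Proof:** The upper bound follows from Theorem 6.1 and Lemma 6.2. For the lower bound, apply Theorem 5.4 with an even $k=\Theta(\sqrt\nu/\log^5\nu)$ such that $m^2+1\le\nu$, and add isolated node pairs to $N_m$. □

The upper bound also applies to the matching polytope of an $n$-node simple graph without two disjoint odd cycles. Give every edge $uv$ the column $1_u+1_v$. Add a node $o$, an edge with column $1_o-1_v$ for every $v$, and $n$ loops with column $-2\cdot1_o$. With unit capacities, the circulations project onto the matchings, and there are no three disjoint odd cycles. Hence $xc\le2^{O(\sqrt{n\log n})}$.

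For these graphs, the worst-case exponent thus lies between $n^{1/3-o(1)}$ and $n^{1/2+o(1)}$. We have not closed this gap. The loss in the lower bound comes from the trapezoids, which spend $\Theta(K^2)$ nodes on each node of the grid.
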